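# Pathwise Conditioning with a Basis That Does Not Grow with the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise conditioning turns a draw from an approximate Gaussian process prior into a draw from an approximate posterior. As data accumulate, the posterior depends on ever finer details of the prior, and one expects the approximation to need ever more basis functions. For random Fourier features this is true: with any Matérn kernel, they can need as many features as there are observations. We show that the growth is avoidable. For squared exponential, Matérn and related kernels in any dimension, we construct a data-independent basis of size $\epsilon^{-2}\log^{O(1)}(N/\delta)$, where $N$ is the number of test locations. After the pathwise update, it reproduces the posterior probability of every system of bounds on, and comparisons between, the test values, up to relative error $\epsilon$ and additive error $\delta$. This covers simultaneous credible bands, rare exceedances and the distribution of the maximizer. The size of the basis does not depend on the number of observations, their arrangement, the noise level or the dimension, and its evaluation cost is polylogarithmic in the number of observations. The main tool is a relative-error comparison inequality for Gaussian vectors that needs no nondegeneracy assumption. As a consequence, Thompson sampling keeps the Bayesian regret bound of exact sampling with polylogarithmically many basis functions.

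## 1 Introduction

A draw from a Gaussian process posterior is usually generated in order to answer a question. Where is the function largest? Does it stay inside a band? Does it ever cross a safety threshold? Each question involves a great many function values at once, and factorizing their joint covariance is often out of reach.

Wilson et al. (2020, 2021) proposed a way around this obstacle. They draw a function from a finite-dimensional approximation of the prior and correct it with Matheron's rule, using the exact kernel in the correction. The result is an ordinary function that can be evaluated anywhere. One purpose of this *decoupling* is to avoid variance starvation, the collapse of uncertainty that occurs when a small basis must represent a large data set.

How large must the basis be for the answers to be right? Wilson et al. (2021, Section 6) give two partial replies. First, they bound the posterior error by the prior error, with constants that may grow with the number of observations $n$. Second, they show that the absolute error vanishes when the posterior contracts. Neither result compares the error with the uncertainty that remains. A sampler that always returned the posterior mean would also have vanishing absolute error.

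We give an answer on the scale of the posterior itself. With a suitable basis, probabilities of the events above are correct in relative terms, and the number of basis functions does not depend on $n$ at all. It depends polylogarithmically on the number of test locations, so these may fill a fine grid in a high-dimensional cube.

Most of the work is probabilistic. Sketching methods can preserve the variance of any one linear functional of a Gaussian process. However, the event that a given location is the maximizer is a polytope with many facets and very small probability. It is also extremely thin in some directions, because nearby values of a smooth process are almost linearly dependent. We show that its probability is nonetheless determined, up to a small relative error, by the variances of *sparse* combinations of the constraints.

Section 2 states the main result and discusses earlier work. Section 3 proves the comparison inequality, and Section 4 constructs the basis. Section 5 combines the two and shows why Fourier features do not suffice. Section 6 gives applications, and Section 7 concludes.

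**Notation.** We write $|v|$ for the Euclidean norm, $\|v\|_1$ for the $\ell^1$ norm and $\|A\|_*$ for the nuclear norm. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Inequalities between vectors are entrywise. The standard Gaussian measure is $\gamma$, with density $\varphi$. The letter $C$ denotes a constant that may change from line to line. It is absolute in Section 3, and elsewhere may depend on the mixing measure $\pi$ in (1). Costs count real arithmetic operations, elementary function evaluations and standard normal draws.

## 2 Conditioning approximate priors

### 2.1 Pathwise updates

We consider priors $f\sim\mathcal{GP}(0,k)$ on $\mathcal X=[0,D]^d$, where $D\ge1$ and

$$
k(x,x')=\int_0^\infty e^{-\theta|x-x'|^2/2}\,\pi(\mathrm d\theta). \tag{1}
$$

Here $\pi$ is a probability measure on $(0,\infty)$ with a finite moment of some positive order. A point mass gives the squared exponential kernel. Inverse gamma, gamma and positive stable laws give the Matérn, rational quadratic and powered exponential kernels.

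Suppose that we observe $y=f(X_n)+e$ at training locations $X_n$, with independent noise $e\sim\mathcal N(0,\Sigma_e)$ and $\Sigma_e\succeq\sigma^2I$ for some $\sigma>0$. Given basis functions $\phi:\mathcal X\to\mathbb R^\ell$, let $\tilde f=\phi(\cdot)^\top w$ with $w\sim\mathcal N(0,I_\ell)$. Its pathwise update is

$$
(\tilde f\mid y)(\cdot)=\tilde f(\cdot)+k(\cdot,X_n)(K_{n,n}+\Sigma_e)^{-1}\big(y-\tilde f(X_n)-\tilde e\big), \tag{2}
$$

where $K_{n,n}=k(X_n,X_n)$ and $\tilde e$ is a fresh copy of the noise. With an exact prior draw in place of $\tilde f$, formula (2) gives an exact posterior draw $f\mid y$. The sparse update with Gaussian pseudo-data (Wilson et al., 2021, Section 5.3) has the same form.

### 2.2 Main result

Let $X_*\subset\mathcal X$ be a finite set of test locations. A *simple event* for a function $g$ is a conjunction of any finite number of inequalities

$$
g(x)\le b,\qquad g(x)\ge b,\qquad g(x)-g(x')\le b,\qquad x,x'\in X_*.
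$$

Each inequality has its own threshold, and any of them may be strict.

Fix integers $n\ge0$ and $N\ge2$, a separation $h>0$, and tolerances $\epsilon,\delta\in(0,1/2]$. Put

$$
\Lambda=\log\left(\frac{(n+1)NdD}{\epsilon\delta}\Big(1+\frac1h\Big)\Big(1+\frac1\sigma\Big)\right).
$$

**Theorem 1.** *There is a random map $\phi:\mathcal X\to\mathbb R^\ell$, whose law depends only on $k$ and the numbers above, with*

$$
\ell\le C\epsilon^{-2}\log^{22}(N/\delta).
$$

*It can be generated, and evaluated at any point, in $d^3\epsilon^{-4}\Lambda^{O(1)}$ operations, and it has the following property.*

*Fix any list of at most $n$ training locations, any noise covariance $\Sigma_e\succeq\sigma^2I$, and any set of at most $N$ test locations whose pairwise distances are at least $h$. With probability at least $1-\delta$ over $\phi$,*

$$
\Big|\,\mathbb P\big((\tilde f\mid y)\in E\;\big|\;\phi\big)-\mathbb P\big((f\mid y)\in E\big)\Big|\le\epsilon\,\mathbb P\big((f\mid y)\in E\big)+\delta \tag{3}
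$$

*holds simultaneously for all observed values $y$ and all simple events $E$.*

Training locations may cluster, repeat or coincide with test locations. Because (3) is conditional on $\phi$, one basis can be reused for any number of draws. The construction uses one-dimensional quadrature rules that depend only on $\pi$ and the numerical parameters, and we regard these as precomputed. The cost of the update term in (2) is unchanged.

Some restriction on events is necessary. Without data, the values of $\tilde f$ at $\ell+1$ locations lie in a hyperplane, which has probability zero under the prior.

The dependence of $\ell$ on $\epsilon$ is nearly optimal. For widely spaced test locations, no data and $\delta\le\epsilon$, inequality (3) forces the Gram matrix of $\phi$ to be entrywise within $O(\epsilon)$ of the identity. For small $\epsilon$ and $N\ge\epsilon^{-2}$, such a matrix has rank $\Omega(\epsilon^{-2}\log N/\log(1/\epsilon))$ (Alon, 2009).

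### 2.3 Historical remarks

Variance starvation of random Fourier features (Rahimi and Recht, 2007) was described by Wang et al. (2018). Published remedies with guarantees use a basis rich enough to resolve the data. Quadrature features grow exponentially in number with the dimension (Mutný and Krause, 2018). Adaptive inducing points (Calandriello et al., 2019) and spectral sketches (Ahle et al., 2020) grow with the effective dimension of the kernel matrix. The regret bounds of Vakili et al. (2021) for decoupled Thompson sampling use polynomially many features for Matérn kernels. Stephenson et al. (2022) control the stronger total variation distance for a prior at $N$ noisy locations, using on the order of $N^2\log N$ Fourier features.

Our basis is assembled from familiar parts. It applies a Gaussian tensor-train projection (Rakhshan and Rabusseau, 2020) to products of Gauss–Hermite features. Recursive sketches whose width is linear in the number of factors are due to Ahle et al. (2020); see also Ma and Solomonik (2022). Phillips and Tai (2020) used tensor sketches to approximate Gaussian kernel distances with almost relative error. These results concern second moments. Our contribution is to pass from such guarantees to (3).

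That passage is a Gaussian comparison problem in the tradition of Plackett (1954) and Slepian (1962). If the covariances of two standardized vectors in $\mathbb R^M$ differ entrywise by $\eta$, their distribution functions differ by $O(\sqrt\eta\log M)$ (Chernozhukov et al., 2022). Nearly linear rates are known when the covariance, or at least each pair and triple of coordinates, is nondegenerate (Fang and Koike, 2021; Fang et al., 2023). These errors are additive, and are too large to be summed over $N$ candidate maximizers. Relative bounds are available with a sum over all pairs of coordinates (Li and Shao, 2002) and for upper tails of maxima (Zhang and Lu, 2024). We know of no earlier relative bound with polylogarithmic dependence on $M$ for arbitrary thresholds and degenerate covariances.

## 3 Comparing Gaussian random vectors

Entrywise closeness of covariances is too weak for our purpose. If $Z$ is standard normal, the event $(Z,-Z)\le0$ has probability zero. Adding independent noise of variance $\eta$ to both coordinates raises this to order $\sqrt\eta$. We therefore ask that sparse combinations of coordinates have nearly the same variance in *relative* terms.

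**Theorem 2.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $Z\sim\mathcal N(0,\Sigma)$ and $Z'\sim\mathcal N(0,\Sigma')$ be possibly degenerate vectors in $\mathbb R^M$. Let $\lambda\ge\max(1,\log 2M)$ and $\epsilon\in(0,1]$, and set $\eta=c_0\epsilon\lambda^{-10}$. Suppose that*

$$
|c^\top(\Sigma'-\Sigma)c|\le\eta\,c^\top\Sigma c\qquad\text{for every $50\lambda$-sparse }c. \tag{4}
$$

*Then, for every $b\in(-\infty,\infty]^M$,*

$$
|\mathbb P(Z'\le b)-\mathbb P(Z\le b)|\le\epsilon\,\mathbb P(Z\le b)+2e^{-\lambda}.
$$

*The same holds if any of the $M$ inequalities are made strict.*

We will interpolate between the two covariances. The derivative of the log-probability then involves the second moments of a Gaussian vector conditioned on a polytope, so we begin by studying these.

### 3.1 Conditioning on a polytope

Let $a_1,\dots,a_M$ be a basis of $\mathbb R^M$, and let

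$$
P=\{z:a_j^\top z\le b_j\text{ for all }j\},\qquad\gamma(P)=e^{-H}.
$$

We call the $a_j$ *normals*. Let $m$ and $V$ be the mean and covariance of $\gamma(\cdot\mid P)$, and write $|v|_V^2=v^\top Vv$.

**Lemma 3.** *The following statements hold.*

1. *$V\preceq I$.*
2. *$\frac12|m|^2+\mathrm{KL}(\mathcal N(0,V)\,\|\,\gamma)\le H$. In particular, at most $11H$ eigenvalues of $V$ are below $1/2$.*
3. *$\mathbb E\operatorname{dist}(g,P)^2\le2H$ for $g\sim\gamma$.*
4. *$0<|a_j|_V\le b_j-a_j^\top m$ for every $j$.*

**Proof.** The first claim is the Brascamp–Lieb (1976) inequality. Next, $H=\mathrm{KL}(\gamma(\cdot\mid P)\,\|\,\gamma)$, and Gaussians minimize this divergence among laws with given mean and covariance. An eigenvalue $v<1/2$ contributes $(v-1-\log v)/2>1/11$, which proves the second claim. The third follows from Talagrand's (1996) inequality $W_2^2\le2\,\mathrm{KL}$. Finally, under $\gamma(\cdot\mid P)$ the variable $b_j-a_j^\top z$ is nonnegative and has a log-concave density. The standard deviation of such a variable is at most its mean (Karlin et al., 1961). ∎

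The first two claims hold, with the same proofs, for any convex set of positive measure. We will also apply them to facets.

Rescale the normals by setting $u_j=a_j/(b_j-a_j^\top m)$, so that

$$
P=\{z:u_j^\top(z-m)\le1\text{ for all }j\},\qquad|u_j|_V\le1. \tag{5}
$$

Let $F(s)=\gamma\{z:u_j^\top(z-m)\le s_j\text{ for all }j\}$. This is a nondegenerate Gaussian distribution function. It is smooth, and it is log-concave by Prékopa's theorem. Define

$$
\alpha_j=\frac{\partial_jF(\mathbf 1)}{F(\mathbf 1)},\qquad\beta_{ij}=\frac{\partial_i\partial_jF(\mathbf 1)}{F(\mathbf 1)},\qquad\tau=\sum_j\alpha_j.
$$

As $F$ is a distribution function, $\alpha_j\ge0$, and $\beta_{ij}\ge0$ for $i\ne j$. Let $P^{(j)}$ be the $j$-th facet, and let $m_j$ be its barycenter under the weight $\varphi$. Then

$$
\alpha_j=\frac{e^H}{|u_j|}\int_{P^{(j)}}\varphi, \tag{6}
$$

where the integral is with respect to surface measure.

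The matrix we need is $A=\mathbb E[zz^\top\mid z\in P]-I=mm^\top-(I-V)$. It has two representations:

$$
A=\sum_{i,j}\beta_{ij}u_iu_j^\top,\qquad A=-\sum_j\alpha_ju_jm_j^\top. \tag{7}
$$

For the first, differentiate $\int_P\varphi(z-v)\,\mathrm dz=F\big((1-u_j^\top v)_j\big)$ twice at $v=0$. Differentiating once gives $m=-\sum_j\alpha_ju_j$. For the second, apply the divergence theorem to $\int_P\nabla(z_i\varphi(z))\,\mathrm dz$ for each $i$. Taking the trace of the second representation and using $u_j^\top m_j=1+u_j^\top m$, we find

$$
\tau=\operatorname{tr}(I-V),\qquad\|A\|_*\le\tau+2H. \tag{8}
$$

### 3.2 The total loss of variance

By (8), $\tau$ is the total variance removed by conditioning on $P$. It is also the derivative of $\log\gamma(P_s)$ at $s=1$, where $P_s=m+s(P-m)$, because $\gamma(P_s)=F(s\mathbf 1)$.

Nazarov (2003) bounded the Gaussian surface area of a polytope by $O(\sqrt{\log M})$, and De et al. (2024) bounded the derivative of its measure under dilation by $O(\log M)$. Dividing these bounds by $\gamma(P)$ costs a factor $e^H$. We need to replace that factor by a polynomial in $H$.

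**Proposition 4.** *We have $\tau\le C(H+1)\log^4(2M)$.*

**Proof.** Write $L=\log2M$ and $t=1/(16L)$. We first show that a Gaussian point is typically near the shrunken polytope $P_{1-2t}$. We then deduce that $P_{1-t}$ has substantial measure.

*Step 1: distance.* Let $R(g)=g-\operatorname{proj}_{P_{1-2t}}(g)$. For $g\sim\gamma$, set

$$
\mathcal D=\mathbb E|R(g)|^2,\qquad\kappa=\mathbb E\,R(g)^\top g.
$$

Let $S(g)$ index the constraints that are active at the projection, and let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{u_j:j\in S\}$. The map $R$ is Lipschitz and piecewise affine. Its value lies in the range of $\Pi_{S(g)}$, and its Jacobian is $\Pi_{S(g)}$ almost everywhere. Gaussian integration by parts therefore gives $\kappa=\mathbb E|S(g)|$. This is the degrees-of-freedom identity of Meyer and Woodroofe (2000).

For a fixed set $S$, we have $\mathbb E\exp(|\Pi_Sg|^2/4)=2^{|S|/2}$. Hence

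$$
\mathbb E\sum_S(2M)^{-|S|}\exp\big(|\Pi_Sg|^2/4\big)=\Big(1+\frac{\sqrt2}{2M}\Big)^M\le e.
$$

Keeping only the term $S=S(g)$ and applying Jensen's inequality gives $\mathbb E|\Pi_{S(g)}g|^2\le4\kappa L+4$. By Cauchy–Schwarz, $\kappa^2\le\mathcal D(4\kappa L+4)$, and so

$$
\kappa\le4L\mathcal D+2\sqrt{\mathcal D}. \tag{9}
$$

Now let $g'=\operatorname{proj}_P(g)$. The point $(1-2t)g'+2tm$ belongs to $P_{1-2t}$. The optimality condition for the projection onto this set yields

$$
|R(g)|^2\le(1-2t)R(g)^\top(g-g')-2tR(g)^\top m+2tR(g)^\top g.
$$

By Lemma 3, both $\mathbb E|g-g'|^2$ and $|m|^2$ are at most $2H$. Taking expectations and using (9), we obtain

$$
\mathcal D\le\sqrt{2H\mathcal D}+2t\kappa\le\sqrt{2H\mathcal D}+\tfrac12\mathcal D+4t\sqrt{\mathcal D}.
$$

Since $8t\le1$, it follows that $\mathcal D\le16H+2$.

*Step 2: measure.* Let $\varsigma^2=t^2/(2L)$. Take independent $g_1\sim\mathcal N(0,(1-\varsigma^2)I)$ and $g_2\sim\gamma$, and define

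$$
Y=g_1-R(g_1)+\varsigma V^{1/2}g_2.
$$

By (5), each event $\varsigma u_j^\top V^{1/2}g_2>t$ has probability at most $e^{-L}=1/(2M)$. Thus $Y\in P_{1-t}$ with probability at least $1/2$.

Compare $Y$ with $g_1+\varsigma g_2\sim\gamma$, conditionally on $g_1$. Convexity of relative entropy gives

$$
\mathrm{KL}(Y\,\|\,\gamma)\le\frac{\mathbb E|R(g_1)|^2}{2\varsigma^2}+\mathrm{KL}(\mathcal N(0,V)\,\|\,\gamma)\le\frac{\mathcal D}{2\varsigma^2}+H.
$$

The last step uses Lemma 3 and Jensen's inequality for the convex function $|R|^2$. On the other hand, applying data processing to the indicator of $P_{1-t}$ shows that

$$
\mathrm{KL}(Y\,\|\,\gamma)\ge-\tfrac12\log\gamma(P_{1-t})-\log2.
$$

Therefore $-\log\gamma(P_{1-t})\le C(H+1)L^3$. Since $s\mapsto\log\gamma(P_s)$ is concave,

$$
\tau\le\frac{\log\gamma(P_1)-\log\gamma(P_{1-t})}{t}\le C(H+1)L^4.\qquad∎
$$

### 3.3 Perturbations that are small on sparse vectors

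Proposition 4 controls $\operatorname{tr}(\Delta A)$ when $\Delta$ has small operator norm. A low-rank approximation cannot offer that much. We now show that it suffices to control $\Delta$ on spans of a few normals.

**Lemma 5.** *Let $\lambda\ge\max(1,H,\log2M)$. Suppose that $\Delta$ is symmetric and that $|v^\top\Delta v|\le\eta|v|^2$ whenever $v$ is a combination of at most $50\lambda$ normals. Then $|\operatorname{tr}(\Delta A)|\le C\eta\lambda^{10}$.*

**Proof.** By Proposition 4, $\tau\le C\lambda^5$.

*Step 1: barycenters of facets.* Let $r_j$ be the distance from the origin to the hyperplane containing $P^{(j)}$, and let $p_j$ be the standard Gaussian measure of the facet within that hyperplane. Lemma 3 gives $|m_j|^2\le r_j^2+2\log(1/p_j)$. Consequently,

$$
\int_{P^{(j)}}\varphi\le p_je^{-r_j^2/2}\le e^{-|m_j|^2/2}.
$$

Moreover, $1=u_j^\top(m_j-m)\le|u_j|(|m_j|+|m|)$. By (6),

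$$
\alpha_j\le(|m_j|+|m|)\,e^{H-|m_j|^2/2}.
$$

If $|m_j|^2\ge8\lambda$, this implies $\alpha_j|m_j|^2\le Ce^{-\lambda}\le C/M$. Adding the remaining facets gives

$$
\sum_j\alpha_j|m_j|^2\le8\lambda\tau+C\le C\lambda^6. \tag{10}
$$

*Step 2: row sums.* Let $\rho_j=\sum_i\beta_{ij}$. Dilating the facet about $m$ shows that

$$
\partial_jF(s\mathbf 1)=\frac{s^{M-1}}{|u_j|}\int_{P^{(j)}}\varphi\big(m+s(z-m)\big)\,\mathrm dz.
$$

Differentiate at $s=1$. If $V_j$ is the covariance of the Gaussian-weighted facet, then $\operatorname{tr}V_j\le M-1$ by Lemma 3, and

$$
\rho_j=\alpha_j\big(M-1-\operatorname{tr}V_j-m_j^\top(m_j-m)\big)\ge-\alpha_j\big(2|m_j|^2+|m|^2\big).
$$

By (10), the negative parts of the $\rho_j$ sum to at most $C\lambda^6$. Log-concavity of $s\mapsto F(s\mathbf 1)$ gives $\sum_j\rho_j\le\tau^2$. Hence $\sum_j|\rho_j|\le C\lambda^{10}$.

*Step 3: a sparse expansion.* Rewrite the first identity in (7) as

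$$
A=\sum_j\rho_ju_ju_j^\top-\sum_{i<j}\beta_{ij}(u_i-u_j)(u_i-u_j)^\top. \tag{11}
$$

Multiplying by $V$ and taking traces gives, by (5) and (8),

$$
\sum_{i<j}\beta_{ij}|u_i-u_j|_V^2\le\sum_j|\rho_j|+\|A\|_*\le C\lambda^{10}.
$$

Let $\mathcal U$ be the list of all vectors $|\rho_j|^{1/2}u_j$, $\alpha_j^{1/2}u_j$ and $\beta_{ij}^{1/2}(u_i-u_j)$ with $i<j$. Each is a combination of at most two normals, and $\sum_{v\in\mathcal U}|v|_V^2\le C\lambda^{10}$.

*Step 4: thin directions.* Let $W_0$ be spanned by the eigenvectors of $V$ with eigenvalues below $1/2$. Then $\dim W_0\le11\lambda$ and $\operatorname{dist}(v,W_0)^2\le2|v|_V^2$.

We replace $W_0$ by a space spanned by members of $\mathcal U$. Guruswami and Sinop (2012) show that, for $r'\ge r$, any matrix has at most $r'$ columns whose span approximates it, in squared Frobenius norm, within a factor $(r'+1)/(r'+1-r)$ of the best rank-$r$ approximation. Take $r=\lceil11\lambda\rceil$ and $r'=2r$. We obtain a subspace $W$, contained in the span of at most $48\lambda$ normals, whose orthogonal projection $\Pi$ satisfies

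$$
\sum_{v\in\mathcal U}|\Pi^\perp v|^2\le C\lambda^{10},\qquad\Pi^\perp=I-\Pi. \tag{12}
$$

For every $v\in\mathcal U$, the hypothesis applies to all of $W+\operatorname{span}(v)$. The bilinear form $\Delta$ therefore has norm at most $\eta$ on that space.

We bound the blocks of $A$ separately. By (8),

$$
|\operatorname{tr}(\Delta\Pi A\Pi)|\le\eta\|A\|_*\le C\eta\lambda^5.
$$

By (11) and (12),

$$
|\operatorname{tr}(\Delta\Pi^\perp A\Pi^\perp)|\le\eta\sum_{v\in\mathcal U}|\Pi^\perp v|^2\le C\eta\lambda^{10}.
$$

The two mixed blocks contribute equally. For these, we use the second identity in (7), followed by Cauchy–Schwarz, (10) and (12):

$$
|\operatorname{tr}(\Delta\Pi^\perp A\Pi)|=\Big|\sum_j\alpha_j(\Pi m_j)^\top\Delta\,\Pi^\perp u_j\Big|\le\eta\sum_j\alpha_j|m_j|\,|\Pi^\perp u_j|\le C\eta\lambda^8.
$$

Adding these bounds proves the claim. ∎

### 3.4 Interpolating between covariances

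**Proof of Theorem 2.** Discard the coordinates with $b_j=\infty$. Suppose first that both covariances are positive definite. For $t\in[0,1]$, let $\Sigma_t=(1-t)\Sigma+t\Sigma'$, and let $p(t)$ be the $\mathcal N(0,\Sigma_t)$ probability of $\{z\le b\}$. This is the standard Gaussian measure of a polytope whose normals are the columns of $\Sigma_t^{1/2}$. Write $A_t$ for the associated matrix. Differentiating the density gives

$$
(\log p)'(t)=\tfrac12\operatorname{tr}(\Delta_tA_t),\qquad\Delta_t=\Sigma_t^{-1/2}(\Sigma'-\Sigma)\Sigma_t^{-1/2}.
$$

If $v=\Sigma_t^{1/2}c$ and $c$ is $50\lambda$-sparse, then (4) gives

$$
|v^\top\Delta_tv|\le\eta\,c^\top\Sigma c\le2\eta|v|^2.
$$

Lemma 5 shows that $|(\log p)'(t)|\le C\eta\lambda^{10}$ wherever $p(t)\ge e^{-\lambda}$. For a sufficiently small $c_0$, the function $\log\max(p(t),e^{-\lambda})$ is therefore Lipschitz with constant $\log(1+\epsilon)$. Comparing its endpoints yields

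$$
(1-\epsilon)p(0)-e^{-\lambda}\le p(1)\le(1+\epsilon)p(0)+2e^{-\lambda}.
$$

In the degenerate case, add independent $\mathcal N(0,\zeta^2I)$ noise to both vectors. This preserves (4). Replace $b_j$ by $b_j+\sqrt\zeta$ for a weak inequality and by $b_j-\sqrt\zeta$ for a strict one. The result follows by dominated convergence as $\zeta\to0$. ∎

## 4 Sampling functions from the prior

Theorem 2 tells us what to ask of a basis: it should preserve the variances of linear functionals in relative terms. We first approximate $k$ very accurately by a kernel with a huge but structured feature space. We then compress that space without ever writing it down.

### 4.1 Sums of products of small kernels

**Lemma 6.** *Let $\zeta\in(0,1/2]$ and $\Gamma=\log(2dD/\zeta)$. There are integers $Q=O(\Gamma^2)$, $L=O(d\Gamma)$ and $q=O(\Gamma)$, and maps $\psi_{a,l}:\mathcal X\to\mathbb R^q$ whose entries are multiples of sines and cosines of one coordinate, such that*

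$$
k'(x,x')=\sum_{a=1}^Q\prod_{l=1}^L\psi_{a,l}(x)^\top\psi_{a,l}(x')
$$

*satisfies $|k'-k|\le\zeta$ on $\mathcal X^2$.*

**Proof.** We begin with the function $e^{-t^2/2}$ on $|t|\le2^J$. Let $R\ge1$ and $\zeta_0=e^{-R^2/2}$. Apply the Gauss–Hermite rule with $p=\lceil11R^2\rceil$ nodes to the identity $e^{-t^2/2}=\mathbb E\cos(\omega t)$, where $\omega\sim\mathcal N(0,1)$. The result $\chi(t)$ is a convex combination of $p$ cosines. Thus $|\chi|\le1$, and the kernel $\chi(x-x')$ has $2p$ trigonometric features. The quadrature remainder formula gives

$$
|\chi(t)-e^{-t^2/2}|\le\frac{p!\,t^{2p}}{(2p)!}\le(t^2/p)^p\le\zeta_0\qquad\text{for }|t|\le2R.
$$

Choose $s_j$ proportional to $2^{-j}$ for $0\le j\le J$, with $\sum_js_j^2=1$. We claim that

$$
\Big|\prod_{j=0}^J\chi(s_jt)-e^{-t^2/2}\Big|\le(J+3)\zeta_0\qquad\text{for }|t|\le2^J. \tag{13}
$$

If $s_0|t|\le2R$, every factor is within $\zeta_0$ of $e^{-s_j^2t^2/2}$, and (13) follows. Otherwise, some $j$ satisfies $R<s_j|t|\le2R$. That factor has magnitude at most $2\zeta_0$, while $e^{-t^2/2}\le\zeta_0$. This proves (13).

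Next we discretize $\pi$. Moving the mass below $\zeta/(dD^2)$ to $\theta=0$ changes $k$ by at most $\zeta$. By the moment assumption, so does discarding the mass above some $\theta_1=\zeta^{-O(1)}$. Cover the remaining range by $O(\Gamma)$ intervals $(\theta',2\theta']$. On each, use Gaussian quadrature to replace $\pi$ by a positive measure with at most $r$ atoms and the same moments of orders $0,\dots,r-1$. For $u\ge0$ and $\theta$ in the interval,

$$
e^{-\theta u}=e^{-2\theta'u}\sum_{j\ge0}\frac{((2\theta'-\theta)u)^j}{j!},
$$

and the terms with $j\ge r$ contribute a number in $[0,2^{-r}]$. The total quadrature error is therefore at most $2^{-r}$. Taking $r=\lceil\log_2(1/\zeta)\rceil$ leaves $O(\Gamma^2)$ atoms.

For each atom, apply (13) to $t=\sqrt\theta\,(x_i-x_i')$ and multiply over the $d$ coordinates. We can choose $J$ and $R^2$ of order $\Gamma$ so that the resulting error $d(J+3)\zeta_0$ is at most $\zeta$. Absorb the weight of the atom into one factor. The total error is at most $4\zeta$, and rescaling $\zeta$ finishes the proof. ∎

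### 4.2 Products of random matrices

The kernel $k'$ has the feature map $\Psi(x)=\bigoplus_a\bigotimes_l\psi_{a,l}(x)$. Fix a width $r$. Draw independent matrices $G_{a,l}\in\mathbb R^{r\times rq}$ and $G\in\mathbb R^{\ell\times Qr}$ with standard normal entries. Starting from a fixed unit vector $v_{a,0}\in\mathbb R^r$, define

$$
v_{a,l}(x)=r^{-1/2}G_{a,l}\big(v_{a,l-1}(x)\otimes\psi_{a,l}(x)\big),\qquad\phi(x)=\ell^{-1/2}G\bigoplus_{a=1}^Qv_{a,L}(x). \tag{14}
$$

In words, we multiply a vector by a sequence of $r\times r$ matrices whose entries are independent Gaussian processes in one variable. Generating or evaluating $\phi$ costs $O(QLqr^2+\ell Qr)$ operations. By multilinearity, $\phi=\mathcal S\Psi$ for a random linear map $\mathcal S$.

The next estimate is of a known type (see Section 2.3). We include its short proof.

**Lemma 7.** *Let $\eta\in(0,1)$ and $B\ge1$. If $r\ge CL\eta^{-2}(B+\log Q)$ and $\ell\ge C\eta^{-2}B$, then each fixed vector $v$ satisfies $\big||\mathcal Sv|^2-|v|^2\big|\le\eta|v|^2$ with probability at least $1-e^{-B}$.*

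**Proof.** Consider one nonzero block of $v$. Step $l$ reshapes the current tensor into a matrix $U$ with $rq$ rows and replaces it by $r^{-1/2}G_{a,l}U$. By the singular value decomposition, the squared norm is multiplied by a convex combination of $\chi_r^2/r$ variables, conditionally on the past. For integers $1\le p\le r/4$,

$$
\mathbb E(\chi_r^2/r)^p=\prod_{i=0}^{p-1}\Big(1+\frac{2i}r\Big),\qquad\mathbb E(\chi_r^2/r)^{-p}=\prod_{i=1}^p\Big(1-\frac{2i}r\Big)^{-1},
$$

and both are at most $e^{4p^2/r}$. By Jensen's inequality and iterated conditioning, the overall multiplier $Y$ satisfies $\mathbb EY^{\pm p}\le e^{4Lp^2/r}$. Markov's inequality with $p=\lfloor\eta r/(32L)\rfloor$ gives

$$
\mathbb P(|\log Y|>\eta/4)\le2e^{-p\eta/8}\le\frac{e^{-B}}{2Q}.
$$

Take a union bound over the $Q$ blocks. The same argument, with one step and width $\ell$, handles $G$. With the stated probability, the logarithm of the total distortion has magnitude at most $\eta/2$, which suffices. ∎

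## 5 Error analysis

### 5.1 Posterior variances of sparse functionals

For $c\in\mathbb R^{X_*}$, define weights and a signed measure by

$$
\xi=(K_{n,n}+\Sigma_e)^{-1}K_{n,*}c,\qquad\mu_c=\sum_{x\in X_*}c_x\delta_x-\sum_i\xi_i\delta_{x_i},
$$

where the $x_i$ are the training locations and $K_{n,*}=k(X_n,X_*)$. Write $k[\mu]=\iint k\,\mathrm d\mu\,\mathrm d\mu$, and let $\tilde k(x,x')=\phi(x)^\top\phi(x')$.

Given $\phi$, the exact and approximate posteriors are Gaussian with the same mean. By (2), the variances that they assign to the functional $\sum_xc_xg(x)$ are

$$
v(c)=k[\mu_c]+\xi^\top\Sigma_e\xi,\qquad\tilde v(c)=\tilde k[\mu_c]+\xi^\top\Sigma_e\xi. \tag{15}
$$

This is where decoupling matters. The update uses the exact kernel, so $\mu_c$ does not depend on $\phi$. However many observations it involves, it is a *single fixed functional* of the prior draw.

To use Lemma 6, we also need a crude lower bound on $v(c)$.

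**Lemma 8.** *If $c$ is $s$-sparse, then*

$$
\|c\|_1+\|\xi\|_1\le Cs\Big(1+\frac{C\sqrt s}h\Big)^s\Big(1+\frac{\sqrt n}\sigma\Big)\sqrt{v(c)}.
$$

**Proof.** By (15), $\|\xi\|_1\le\sqrt{n\,v(c)}/\sigma$. Since $k(x,x)=1$, the triangle inequality for standard deviations gives

$$
(c^\top K_{*,*}c)^{1/2}\le\sqrt{v(c)}+\|\xi\|_1.
$$

It remains to bound each entry of $c$ in terms of this prior variance.

Consider first the kernel with $\theta=1$. Let $z_1,\dots,z_{s'}$ be the support of $c$, translated so that $z_1=0$. The function

$$
g(x)=e^{-|x|^2/2}\prod_{j=2}^{s'}\Big(1-\frac{z_j^\top x}{|z_j|^2}\Big)
$$

equals one at $z_1$ and zero at the other points. This kernel has the feature map $e^{-|x|^2/2}\bigoplus_ix^{\otimes i}/\sqrt{i!}$. On expanding the product, a term with $i$ linear factors therefore has reproducing kernel norm at most $\sqrt{i!}\,h^{-i}$. Hence $g$ has norm at most $(1+\sqrt s/h)^s$. By Cauchy–Schwarz, $|c_{z_1}|$ is at most this number times the prior standard deviation of the functional.

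For general $\theta$, replace $h$ by $h\sqrt\theta$. Integrating the resulting variance bound over those $\theta$ that are at least a median of $\pi$ gives

$$
\max_x|c_x|\le\sqrt2\,(1+C\sqrt s/h)^s\,(c^\top K_{*,*}c)^{1/2}.
$$

The claim follows. ∎

### 5.2 Posterior probabilities

**Proof of Theorem 1.** Set

$$
\lambda=\log(4N^2/\delta),\qquad\eta=c_0\epsilon\lambda^{-10},\qquad s=\lceil100\lambda\rceil.
$$

Since $s=O(\Lambda)$, Lemma 8 gives $(\|c\|_1+\|\xi\|_1)^2\le e^{C\Lambda^2}v(c)$ for all $s$-sparse $c$. Apply Lemma 6 with $\zeta=\eta e^{-C\Lambda^2}/3$, so that $\Gamma=O(\Lambda^2)$. For all such $c$,

$$
|k'[\mu_c]-k[\mu_c]|\le\tfrac13\eta\,v(c). \tag{16}
$$

As $c$ ranges over the $s$-sparse vectors, $\int\Psi\,\mathrm d\mu_c$ ranges over a union of at most $N^s$ subspaces of dimension at most $s$. The unit sphere of each has a $1/4$-net with at most $9^s$ points. The maximum of a quadratic form's absolute value on the sphere is at most twice its maximum on the net.

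Apply Lemma 7 to all net points, with accuracy $\eta/6$ and

$$
B=s\log(9N)+\log(1/\delta)=O(\lambda^2).
$$

With probability at least $1-\delta$, every $s$-sparse $c$ satisfies $|\tilde k[\mu_c]-k'[\mu_c]|\le\frac13\eta\,k'[\mu_c]$. Together with (15) and (16), this gives

$$
|\tilde v(c)-v(c)|\le\eta\,v(c)\qquad\text{for all $s$-sparse }c. \tag{17}
$$

Now list the $M\le2N^2$ functionals $\pm g(x)$ and $g(x)-g(x')$. Let $Z$ and $Z'$ be their centered values under the exact and approximate posteriors. A combination of $50\lambda$ functionals involves at most $s$ test locations, so (17) implies (4).

A simple event imposes one threshold, possibly infinite, on each functional. The observed values $y$ only shift these thresholds. Theorem 2 therefore gives (3) for all $y$ and $E$, since $2e^{-\lambda}\le\delta$.

Finally, Lemma 7 requires $\ell=O(\eta^{-2}\lambda^2)=O(\epsilon^{-2}\lambda^{22})$ and $r=d\epsilon^{-2}\Lambda^{O(1)}$. The cost of (14) is then $d^3\epsilon^{-4}\Lambda^{O(1)}$. ∎

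The same proof gives two variants.

*Noise-free Matérn observations.* Suppose that $\Sigma_e=0$ and that all training and test locations together are $h$-separated, with $h\le1$. For $\theta\ge2h^{-2}\log(2n+2N)$, diagonal dominance shows that the corresponding Gaussian kernel matrix is at least $I/2$. For a Matérn-$\nu$ kernel, these $\theta$ have mass at least $(h^2/\log(2n+2N))^\nu/C$. The resulting bound on the smallest eigenvalue replaces Lemma 8. Thus Theorem 1 holds with the factor involving $\sigma$ removed from $\Lambda$.

*Arbitrary kernels.* Suppose that $\ell$ independent exact prior draws are available, and set $\phi=\ell^{-1/2}(f_1,\dots,f_\ell)$. Then $\tilde k[\mu]$ is distributed as $k[\mu]\chi_\ell^2/\ell$, and the net argument gives (17) directly. Hence (3) holds with the same $\ell$ for any kernel on any domain, without a separation assumption.

### 5.3 Fourier features

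The choice of basis is essential. With frequencies drawn independently from the spectral density, decoupling alone does not prevent variance starvation.

**Proposition 9.** *Let $k$ be a Matérn-$\nu$ kernel on $[0,1]$, fix an integer $r>\nu$, and let $\tilde f$ use $\ell$ random Fourier features. Consider any sequence of problems with $\Sigma_e=\sigma^2I$, with $n$ a multiple of $r$, and with $\ell\sigma^2/n\to0$. There are training locations for which*

$$
\frac{\operatorname{Var}\big((\tilde f\mid y)(0)\mid\phi\big)}{\operatorname{Var}\big((f\mid y)(0)\big)}\longrightarrow0\qquad\text{in probability}.
$$

**Proof.** Define $h$ by $h^{2\nu}=\sigma/\sqrt{n\ell}$, so that $\ell h^{2\nu}=\sigma^2/(nh^{2\nu})\to0$. Place $n/r$ observations at each of $h,2h,\dots,rh$. Write the spectral density as $c_\nu(\kappa^2+\omega^2)^{-\nu-1/2}$, and let $p_\xi(u)=1-\sum_{j=1}^r\xi_je^{iju}$. The exact posterior variance at zero is $c_\nu h^{2\nu}\min_\xi F_h(\xi)$, where

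$$
F_h(\xi)=\int\frac{|p_\xi(u)|^2\,\mathrm du}{(\kappa^2h^2+u^2)^{\nu+1/2}}+\frac{r\sigma^2}{c_\nu nh^{2\nu}}|\xi|^2.
$$

The minimizer $\xi_h$ collects the total weights that (2) assigns to the $r$ sites.

Let $F_0(\xi)=\int|p_\xi(u)|^2|u|^{-2\nu-1}\mathrm du$. Taking $p_\xi=(1-e^{iu})^r$ shows that $\inf F_0<\infty$. Since $F_h(\xi)\le F_0(\xi)+o(1)$ for fixed $\xi$, we have $\limsup F_h(\xi_h)\le\inf F_0$. The integral over $[1,2]$ is at least a positive multiple of $1+|\xi|^2$. Thus $F_h(\xi_h)$ stays away from zero and $\xi_h$ is bounded.

It suffices to treat subsequences along which $\xi_h\to\xi_0$. For $a>0$, the contribution of $|u|>a$ to $F_h(\xi_h)$ converges to the corresponding part of $F_0(\xi_0)$. As $a\downarrow0$, the latter increases to $F_0(\xi_0)\ge\inf F_0$. The remainder $T_{h,a}$, consisting of the noise term and the integral over $|u|\le a$, therefore satisfies

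$$
\lim_{a\downarrow0}\limsup_{h\to0}T_{h,a}=0.
$$

The probability that some sampled frequency exceeds $a/h$ in magnitude is $O(\ell(h/a)^{2\nu})$, which tends to zero. With all such features deleted, the approximate variance has expectation $c_\nu h^{2\nu}T_{h,a}$. Markov's inequality completes the proof. ∎

## 6 Applications

### 6.1 Maximizers, exceedances and adaptive queries

**Corollary 10.** *Suppose that (3) holds. For any disjoint union of $R$ simple events, it remains true with $R\delta$ in place of $\delta$. If a statistic takes at most $R$ values, each on a simple event, then its exact and approximate laws are within total variation distance $(\epsilon+R\delta)/2$.*

**Proof.** Sum (3) over the events. ∎

Since the size of the basis is polylogarithmic in $1/\delta$, the factor $R$ is inexpensive. We give three examples.

- **Maximizers.** The maximizer over $X_*$, with ties broken in a fixed order, has $R=N$. Taking $\delta=\epsilon/N$ reproduces its law within total variation distance $\epsilon$. No gap between the best and second-best values is assumed. The ordered list of the best $j$ locations has $R\le N^j$.
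- **Exceedances.** The event that a path exceeds a given boundary somewhere on $X_*$ splits into $N$ simple events, according to the first violated constraint. Its probability $p$ is reproduced with relative error $2\epsilon$ whenever $p\ge N\delta/\epsilon$.
- **Adaptive queries.** A deterministic procedure may choose $T$ locations in $X_*$ adaptively and read each value through a quantizer with $B$ intervals. Every transcript is a simple event, so $R\le B^T$. The basis size needed for such a rollout is polynomial in $T\log B$, $\log N$ and $1/\epsilon$, whatever the size of the training set.

### 6.2 Thompson sampling

Let $f\sim\mathcal{GP}(0,k)$, and let $X_*$ be an $h$-separated set of $N$ actions, observed with independent noise of variance $\sigma^2$. In each of $T$ rounds, draw a fresh basis from Theorem 1 with $n=T$, $\epsilon=1/2$ and $\delta=1/(NT^2)$. Form (2) and query its maximizer $x_t$. Let

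$$
\gamma_T=\max\tfrac12\log\det(I+\sigma^{-2}K)
$$

be the maximal information gain, where $K$ ranges over kernel matrices of lists of $T$ actions.

**Corollary 11.** *This procedure uses $\log^{O(1)}(NT)$ basis functions per round and satisfies*

$$
\mathbb E\sum_{t=1}^T\Big(\max_{X_*}f-f(x_t)\Big)\le C\sqrt{\frac{T\gamma_T\log2N}{\log(1+\sigma^{-2})}}.
$$

**Proof.** We adapt the posterior sampling argument of Russo and Van Roy (2014). Condition on the history before round $t$. Let $p_t$ be the law of the true maximizer $x^\star$, and let $\tilde p_t$ be the law of $x_t$. Averaging (3) over the fresh basis gives $|\tilde p_t-p_t|\le p_t/2+2\delta$. Hence

$$
\tilde p_t\le\tfrac32p_t+2\delta,\qquad p_t\le2\tilde p_t+4\delta. \tag{18}
$$

Let $\mu_t$ and $s_t^2\le1$ be the posterior mean and variance. The conditional regret of action $x$ is $r_t(x)=\mathbb E_tf(x^\star)-\mu_t(x)\ge0$. The largest of $N$ squared standard normal variables has mean at most $4\log2N$, whatever their dependence. By Cauchy–Schwarz,

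$$
\sum_xp_t(x)r_t(x)=\mathbb E_t\big[f(x^\star)-\mu_t(x^\star)\big]\le\Big(4\log(2N)\sum_xp_t(x)s_t^2(x)\Big)^{1/2}.
$$

Use the first inequality in (18) for the regrets and the second for the variances. Since $\mathbb E(\max_{X_*}f-\min_{X_*}f)\le2\sqrt{2\log N}$, summing over rounds bounds the total regret by

$$
3\Big(T\log(2N)\Big(2\,\mathbb E\sum_ts_t^2(x_t)+4\Big)\Big)^{1/2}+4\sqrt{2\log N}.
$$

Finally, $1\le\sum_ts_t^2(x_t)\le2\gamma_T/\log(1+\sigma^{-2})$ for every sequence of actions (Srinivas et al., 2010). ∎

Relative error is what allows $\epsilon$ to remain constant here. Coupling each round to exact Thompson sampling with additive error $\epsilon$ would leave a regret term proportional to $\epsilon T$.

## 7 Conclusion

Under pathwise conditioning, a question about the posterior becomes a question about fixed linear functionals of the prior. We have shown that, for questions built from bounds and comparisons, polylogarithmically many basis functions answer it with small relative error. The required size is set by the number of test locations and the rarity of the events of interest, and is independent of the amount of data.

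The result has limits. Its logarithmic exponents are large, so it does not prescribe a practical basis size, and we have not evaluated the construction numerically. The training locations and the finite test set must be chosen independently of the basis. The linear solve in the update is still required. The most direct route to better exponents is Proposition 4. We conjecture that its bound can be improved to $C(H+1)\log2M$, the order suggested by many independent constraints.
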